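# Universal Noise Response and a Complete Accuracy Certificate for the First-Order EDM Predictor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a computable accuracy certificate for the deterministic first-order EDM (DDIM) sampler and prove that it is sound and complete, with constants independent of the dimension. The certificate re-noises the current state by a small amount $s$ and records the mean-square change $Q(s)$ in the denoised estimate. It uses no data samples and no derivatives. For every data law supported in the ball of radius $\sqrt d$, the relative entropy of the slightly smoothed output is controlled by the reciprocal of the Osgood integral $\int \mathrm ds/Q(s)$. Conversely, every accurate sampler has a response that is at most linear in $s$, with a universal slope. Hence, for a network that is accurate at the points where it is queried, one scalar statistic decides whether the sampler is correct up to a subexponential reweighting of the data. Under Talagrand's transport inequality, it decides whether the per-coordinate Wasserstein error vanishes. No Lipschitz assumption is made on the exact or the learned denoiser.

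## 1 Introduction

A deterministic diffusion sampler carries each error through all later steps, with no fresh noise to correct it. Whether a given network produces good samples therefore depends on the stability of its dynamics. One would like to check that stability with a number of network evaluations that does not grow with the dimension.

Brosse and Dalalyan (2026) isolate this issue for the first-order predictor of Karras et al. (2022), which is the DDIM update of Song et al. (2021). Their Wasserstein bound multiplies universal local errors by a realized amplification $e^{\Lambda_K}$. That factor is defined through Wasserstein distances to the unknown exact laws, and they ask for a computable certificate that remains distribution dependent. Their image experiments show the difficulty. The worst direction of the Jacobian greatly overstates the expansion of the error, and a random direction misses it.

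Other analyses obtain stability from log-concavity or its relaxations (Gao and Zhu, 2025; Stéphanovitch, 2026). For general bounded data they pay a factor exponential in the squared radius (Beyler and Bach, 2025; Hiro, 2026), which is exponential in $d$ for images. Total variation bounds use a number of steps that grows with $d$, together with accurate score Jacobians (Li et al., 2024).

We show that random probes do suffice. One must measure the *size* of the response to the probe, and do so over a range of finite amplitudes. The argument has three parts.

1. **Osgood entropy bound.** We view the deterministic sampler as a stochastic sampler that ignores its own noise. This bounds the relative entropy of its output by the noise response alone, for every network and every schedule (Theorem 4).

2. **Universal response.** If the final law is accurate, the response at amplitude $s$ is at most $10s$ on average, up to a vanishing remainder (Theorem 5). This holds although the denoiser may have a Lipschitz constant of order $d$. An exact identity expresses the response through a potential that is stable under Wasserstein perturbations.

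3. **Global error certificate.** Together these give a test that is sound and complete uniformly in the dimension (Theorem 6, Corollary 7). Soundness also holds when the network's accuracy is assumed only under the exact noisy laws, outside exponentially rare sets (Proposition 8).

Section 6 shows that such a test is needed, because accuracy of the network and refinement of the grid do not prevent failure. Our upper bound decays logarithmically in the probe amplitude, so the result is a characterization rather than a sharp numerical estimate. Appendix F compares it with earlier work.

## 2 Setting and Noise Response

Let $X_0\sim q$ and $Z\sim\mathcal N(0,\mathbf I_d)$ be independent. For a law $\nu$, write $\nu_\sigma=\nu*\mathcal N(0,\sigma^2\mathbf I_d)$. The exact denoiser is $D_\sigma(x)=\mathbb E[X_0\mid X_0+\sigma Z=x]$, and $\widehat D_\sigma$ is a learned one. Fix a schedule $\overline\sigma=\sigma_0>\dots>\sigma_K=\underline\sigma$ with $\underline\sigma\le1$.

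**Assumption 1.** The law $q$ is supported in the ball of radius $\sqrt d$. The map $\widehat D$ is measurable on $[\underline\sigma,e\overline\sigma]\times\mathbb R^d$ and takes values in that ball.

This assumption is in force throughout. It covers every law on $[-1,1]^d$, and projecting a network's output onto the ball can only reduce its error.

The sampler starts from $\mathcal N(0,\overline\sigma^2\mathbf I_d)$ and applies
$$x_{j+1}=\frac{\sigma_{j+1}}{\sigma_j}x_j+\Bigl(1-\frac{\sigma_{j+1}}{\sigma_j}\Bigr)\widehat D_{\sigma_j}(x_j).$$
Its output law is $\widehat\mu_K$, and its error is $e_K=W_2(\widehat\mu_K,q_{\underline\sigma})$. Thus $W_2(\widehat\mu_K,q)\le e_K+\underline\sigma\sqrt d$.

**The inverse-noise clock.** Put $\beta_j=1/\sigma_j$, $T=1/\underline\sigma$, $h_j=\beta_{j+1}-\beta_j$ and $h=\max\{\beta_0,h_0,\dots,h_{K-1}\}$. A uniform grid has $h=T/(K+1)$. Define
$$\rho_b=\operatorname{Law}(bX_0+Z),\qquad m_b(z)=D_{1/b}(z/b),\qquad \widehat m_b(z)=\widehat D_{1/b}(z/b).$$
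The normalized iterates $z_{\beta_j}=x_j/\sigma_j$ lie on the path
$$z_\beta=z_0+\int_0^\beta V_u\,\mathrm du,\qquad z_0\sim\mathcal N(0,\mathbf I_d),\tag{1}$$
where $V_\beta=0$ on $[0,\beta_0)$ and $V_\beta=\widehat m_{\beta_j}(z_{\beta_j})$ on $[\beta_j,\beta_{j+1})$.

**Probes.** A probe of amplitude $s\in[0,1]$ raises the noise level by the factor $e^s$, using fresh noise $Z$:
$$z_{\beta,s}=e^{-s}z_\beta+\sqrt{1-e^{-2s}}\,Z,\qquad b=e^{-s}\beta .$$
The exact and learned *noise responses* are
$$Q(s)=\frac1d\int_0^T\mathbb E\|m_b(z_{\beta,s})-V_\beta\|^2\,\mathrm d\beta,\qquad \widehat Q(s)=\frac1d\int_{\beta_0}^T\mathbb E\|\widehat m_b(z_{\beta,s})-V_\beta\|^2\,\mathrm d\beta .$$
One run of the sampler and one extra network evaluation give an unbiased estimate of $\widehat Q(s)$.

**Assumption 2 (Accuracy at queried points).** For some $\varepsilon\in[0,1]$:

- (a) $\int_{\beta_0}^T\mathbb E\|(\widehat m_b-m_b)(z_{\beta,s})\|^2\,\mathrm d\beta\le\varepsilon^2d$ for every $s\in(0,1]$;
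- (b) $\sum_jh_j\,\mathbb E\|(\widehat m_{\beta_j}-m_{\beta_j})(z_{\beta_j})\|^2\le\varepsilon^2d$.

Errors are measured per coordinate and, as in Gao and Zhu (2025), along the sampler. Part (a) gives
$$Q\le2\widehat Q+2\varepsilon^2+h,\qquad \widehat Q\le2Q+2\varepsilon^2.\tag{2}$$

Per-coordinate accuracy cannot distinguish the denoiser of $q$ from that of a law $\nu$ with $\mathrm{KL}(\nu\|q)=o(d)$; see (12). For example, it cannot fix the weights of two distant modes. We therefore measure error up to such reweightings.

**Definition 3 (Defect).**
$$\mathsf D=\frac1d\inf_\nu\Bigl\{\mathrm{KL}(\nu\|q)+\underline\sigma^{-2}\,W_2^2(\widehat\mu_K,\nu_{\underline\sigma})\Bigr\}.$$

Say that $q$ satisfies $T_2(\mathsf c)$ if $W_2^2(\nu,q)\le2\mathsf c\,\mathrm{KL}(\nu\|q)$ for all $\nu$. This holds for $\sqrt{\mathsf c}$-Lipschitz images of a standard Gaussian, and under a logarithmic Sobolev inequality (Talagrand, 1996; Otto and Villani, 2000). For such laws the defect is equivalent to the squared Wasserstein error:
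$$\underline\sigma^2\,\mathsf D\le e_K^2/d\le(2\mathsf c+\underline\sigma^2)\,\mathsf D.\tag{3}$$
The first inequality takes $\nu=q$ and holds for every $q$. The second follows from $e_K\le W_2(\widehat\mu_K,\nu_{\underline\sigma})+W_2(\nu,q)$ and Cauchy–Schwarz.

Below, $C$ denotes an absolute constant and $C_T$ a constant bounded by a polynomial in $T$. Neither depends on $d$, $K$, $q$ or the network.

## 3 Osgood Entropy Bound

This section bounds the error by the response. It needs no condition on the mesh or on the accuracy of the network. The proof is in Appendix B.

**Theorem 4.** For every $s\in(0,1]$,
$$\frac1d\,\mathrm{KL}\bigl(\operatorname{Law}(z_{T,s})\,\big\|\,\rho_{e^{-s}T}\bigr)\le T\Bigl(\int_0^s\frac{\mathrm du}{Q(u)}\Bigr)^{-1}.\tag{4}$$
Consequently,
$$\mathsf D\le Cs+CT\Bigl(\int_0^s\frac{\mathrm du}{Q(u)}\Bigr)^{-1}.\tag{5}$$

The proof lets the probe amplitude grow along the path. The probes then form a diffusion driven by $V$, and Girsanov's theorem charges only for the mismatch between $V$ and the denoiser at the probe. Optimizing the growth of the amplitude produces the integral.

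Suppose, for instance, that $Q(u)\le A(u+\iota)$ with $\iota\le1/4$. Taking $s=\sqrt\iota$ gives
$$\mathsf D\le \frac{C(1+AT)}{\log(1/\iota)}.$$
The sensitivity $A$ enters linearly. It is an average over directions and over the sampler's own law, whereas a Grönwall bound is exponential in a worst-case sensitivity.

## 4 Universal Response of Accurate Samplers

We now prove the converse. The proof is in Appendix C.

**Theorem 5.** Under Assumption 2(b), for every $\theta\in(0,1/2]$,
$$\frac1\theta\int_\theta^{2\theta}Q(s)\,\mathrm ds\le10\,\theta+\frac{C_T}{\theta}\bigl(\mathsf D+h+\varepsilon^2\bigr)^{1/4}.\tag{6}$$

Under the exact laws, a linear bound follows from the martingale property of posterior means. The difficulty is to transfer it to the sampler. A law at distance $o(\sqrt d)$ from the exact one may be nearly singular to it, and the denoiser can change by order $\sqrt d$ over a distance of order $1/\sqrt d$.

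The transfer goes through the log-density $\psi_b=\log(\mathrm d\rho_b/\mathrm d\rho_0)$. With $\Psi(\beta,s)=\mathbb E\,\psi_b(z_{\beta,s})$, we prove that
$$\mathbb E\|m_b(z_{\beta,s})-V_\beta\|^2=\mathbb E\|V_\beta\|^2-b^{-2}\,(2\beta\,\partial_\beta+\partial_s)\Psi(\beta,s).\tag{7}$$
The function $\psi_b$ is $b\sqrt d$-Lipschitz, so $\Psi/d$ is stable in per-coordinate Wasserstein distance. Integration removes the derivatives in (7), and convexity controls the term $\mathbb E\|V_\beta\|^2$.

By the first inequality in (3), Theorem 5 is also a lower bound on $e_K$ for every data law. A response clearly above $10\theta$ proves that the sampler is wrong, once $h$ and $\varepsilon$ are small.

## 5 Global Error Certificate

For $\delta=2^{-k}$ with an integer $k\ge1$, define
$$\mathsf R_\delta=\frac1{\log(1/\delta)}\int_{\delta^2}^{\delta}\frac{\widehat Q(s)}{s}\,\frac{\mathrm ds}{s}.$$
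This is the slope of the learned response, averaged over scales. Proofs for this section are in Appendix D.

**Theorem 6 (Certificate).**

- **Soundness.** Under Assumption 2(a), if $\varepsilon^2+h\le\delta^2$, then
$$\mathsf D\le CT\,\frac{1+\mathsf R_\delta}{\log(1/\delta)}.$$
- **Completeness.** Under Assumption 2,
$$\mathsf R_\delta\le29+C_T\,\delta^{-4}\bigl(\mathsf D+h+\varepsilon^2\bigr)^{1/4}.$$
- **Cost.** Use $CT\delta^{-2}\log(2/\alpha)$ runs of the sampler, with one extra network evaluation each. They give a number $\widetilde{\mathsf R}$ satisfying $\mathsf R_\delta/2-1\le\widetilde{\mathsf R}\le2\mathsf R_\delta+1$ with probability at least $1-\alpha$.

The test $\mathsf R_\delta\le30$ thus uses the same threshold for every data law and dimension. It accepts all sufficiently accurate samplers, and every sampler it accepts has defect $O(T/\log(1/\delta))$.

**Corollary 7 (Characterization).** Fix $\underline\sigma$. Consider any sequence, indexed by $n$, of dimensions, data laws, networks and schedules that satisfies Assumption 2 with $\varepsilon\to0$ and $h\to0$. The following are equivalent:

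1. $\mathsf D\to0$.
2. $\limsup_n\mathsf R_\delta\le29$ for every $\delta$.
3. $\liminf_{\delta\to0}\limsup_n\mathsf R_\delta/\log(1/\delta)=0$.

If the data laws satisfy $T_2(\mathsf c)$ with a common $\mathsf c$, these are also equivalent to $e_K/\sqrt d\to0$.

The number of steps may tend to infinity arbitrarily slowly relative to $d$. The equivalence of (2) and (3) is a dichotomy: the limiting slope is either at most $29$ at every scale, or grows at least logarithmically.

**Accuracy under the exact laws.** A small per-coordinate excess risk cannot replace Assumption 2(a). For any $q'$, the exact denoiser of $(q+q')/2$ has weighted excess risk at most $\log2$ under $q$, by (12), yet its flow outputs that mixture. A tail bound under the exact laws does suffice.

**Proposition 8.** Let $\kappa\in(0,1]$, $h\le\delta^2$ and $\kappa d\ge2\log(T/\delta^2)$. Suppose that
$$q_\sigma\bigl(\|\widehat D_\sigma-D_\sigma\|>\delta\sqrt d\bigr)\le e^{-\kappa d}\qquad\text{for all }\sigma\in[\underline\sigma,e\overline\sigma].$$
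Then
$$\mathsf D\le\frac{C_T}{\kappa}\Bigl(\frac{1+\mathsf R_\delta}{\log(1/\delta)}+\frac1d\Bigr).$$

Nothing is assumed here about where the sampler goes. The certificate itself shows that the probes used in the proof mostly stay where the network is accurate.

## 6 Failure Along a Single Direction

**Two atoms.** Let $q$ be uniform on $\{\pm\sqrt d\,e_1\}$, so that $m_b(z)=\sqrt d\tanh(b\sqrt d\,\langle z,e_1\rangle)\,e_1$. Fix a schedule with $h\le1/4$. Use the exact denoiser everywhere except at level $\beta_0$, where the network returns the projection of $-\langle z,e_1\rangle e_1/h_0$ onto the ball. Assumption 2 holds with $\varepsilon^2=4h$.

As $d\to\infty$, with probability tending to one the first coordinate becomes zero after one step and stays there. Hence $\liminf\mathsf D\ge T^2$. The error lies in one direction out of $d$, yet an isotropic probe detects it: $Q(s)\to T$ for each $s>0$. At $s=1$, the two sides of (4) tend to $T^2/(2e^2)$ and $T^2$. So (4) cannot be improved by more than a constant factor in general.

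**Concentrated data.** Large amplification also occurs under $T_2$, even when the network is accurate at every point.

**Proposition 9.** For all large $n$ there is a law $q$ in dimension $d=n(n+1)/2$, satisfying $T_2(3)$ and $\|X_0\|=\sqrt n$, with the following property. For every schedule with $\overline\sigma\ge32$ and $\underline\sigma\le1/8$, some denoiser with $\sup_{\sigma,x}\|\widehat D_\sigma(x)-D_\sigma(x)\|\le1$ has $e_K\ge\sqrt n/3$.

An error of size one is thus amplified to the size of the data, however fine the grid. In this example the data norm is smaller than $\sqrt d$. The proof is in Appendix E.

## 7 Discussion and Limitations

The stability of the deterministic predictor can be decided by forward evaluations of the network, without estimating its amplification factors. Mean-square response to noise is necessary and sufficient for accuracy up to reweighting. Under $T_2$ it is necessary and sufficient for per-coordinate Wasserstein accuracy.

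Three limitations remain. The soundness rate is logarithmic, and we have not shown that the logarithm is necessary. The certificate concerns propagation, so the accuracy of the network is assumed, in a stronger form than a small training loss. Finally, we do not determine whether the *exact* denoiser always passes the test with a dimension-free number of steps.

## Appendix A. Setting and Noise Response

### A.1 Posterior identities

We have
$$\psi_b(z)=\log\int \exp\bigl(b\langle z,y\rangle-b^2\|y\|^2/2\bigr)\,q(\mathrm dy).$$
The normalized integrand defines the posterior, whose mean is $m_b(z)$. Let $P_b(z)\in[0,d]$ be the posterior mean of $\|y\|^2$. Bounded support justifies differentiation under the integral and gives
$$\nabla\psi_b=b\,m_b,\quad \Delta\psi_b=b^2(P_b-\|m_b\|^2),\quad \partial_b\psi_b=\langle z,m_b\rangle-bP_b,\quad \partial_b^2\psi_b\ge-d.\tag{8}$$
The last bound holds because $\partial_b^2\psi_b$ is a posterior variance minus $P_b$. The map $m_b$ is $bd$-Lipschitz, which we use only for well-posedness.

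Jensen's inequality under the posterior at $(b,z)$ gives
$$\psi_{b'}(z')-\psi_b(z)\ge\langle b'z'-bz,\,m_b(z)\rangle-\tfrac12(b'^2-b^2)P_b(z).\tag{9}$$
Exchanging the two points and adding yields
$$\langle b'z'-bz,\;m_{b'}(z')-m_b(z)\rangle\ge-\tfrac12|b'^2-b^2|\,d.\tag{10}$$

### A.2 Standard tools

**Exact dynamics.** Let $s:[0,T]\to[0,1]$ be $C^1$ and nondecreasing, and put $b=e^{-s(\beta)}\beta$. The solution of
$$\mathrm dy_\beta=\bigl(e^{-s}m_b(y_\beta)-s'y_\beta\bigr)\mathrm d\beta+\sqrt{2s'}\,\mathrm dB_\beta,\qquad y_0\sim\mathcal N(0,\mathbf I_d),\tag{11}$$
has marginals $\rho_b$.

To see this, let $\xi$ be a stationary Ornstein–Uhlenbeck process with rate $s'$, independent of $X_0$. The process $y=bX_0+\xi$ has these marginals and has drift $e^{-s}X_0-s'y$. By Brunick and Shreve (2013), replacing an integrable drift by its conditional expectation given the current state yields an equation with a weak solution having the same marginals. That equation is (11), whose solution is unique. The case $s\equiv0$ is the probability flow.

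**Girsanov's inequality.** Suppose $s'>0$. If a bounded adapted term $u_\beta$ is added to the drift of (11), the new path law has relative entropy at most $\mathbb E\int_0^T\|u_\beta\|^2/(4s')\,\mathrm d\beta$ with respect to the original one.

**Gaussian transport inequality.** Each law $\mathcal N(x,\mathbf I_d)$ satisfies $T_2(1)$ (Talagrand, 1996).

**Mismatched estimation.** A superscript $\nu$ means that $q$ is replaced by another boundedly supported law $\nu$. By Verdú (2010) and data processing,
$$\mathrm{KL}(\rho^\nu_b\|\rho_b)=\int_0^bu\,\|m^\nu_u-m_u\|^2_{\mathbb L_2(\rho_u^\nu)}\,\mathrm du\le\mathrm{KL}(\nu\|q).\tag{12}$$

## Appendix B. Osgood Entropy Bound

### B.1 The probe process

Write $g(\beta,s)=\mathbb E\|m_b(z_{\beta,s})-V_\beta\|^2$. Let $s(\cdot)$ be as in (11), with $s'>0$. Independently of the sampler, let
$$\mathrm d\zeta=-s'\zeta\,\mathrm d\beta+\sqrt{2s'}\,\mathrm dB,\qquad\zeta_0\sim\mathcal N\bigl(0,(1-e^{-2s(0)})\mathbf I_d\bigr).$$
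Then $\zeta_\beta\sim\mathcal N(0,(1-e^{-2s(\beta)})\mathbf I_d)$. Hence $y_\beta=e^{-s(\beta)}z_\beta+\zeta_\beta$ has, jointly with the sampler, the law of the probe $z_{\beta,s(\beta)}$. By (1),
$$\mathrm dy_\beta=\bigl(e^{-s}V_\beta-s'y_\beta\bigr)\mathrm d\beta+\sqrt{2s'}\,\mathrm dB_\beta,\qquad y_0\sim\mathcal N(0,\mathbf I_d).\tag{13}$$
The process $V$ is a function of $z_0$, so it is adapted once $z_0$ is included in the initial $\sigma$-field. Girsanov's inequality gives
$$\mathrm{KL}\bigl(\operatorname{Law}(z_{T,s(T)})\,\big\|\,\rho_{e^{-s(T)}T}\bigr)\le\int_0^T\frac{g(\beta,s(\beta))}{4s'(\beta)}\,\mathrm d\beta.\tag{14}$$

### B.2 From entropy to the defect

**Lemma 10.** Let $s\le1$ and $b=e^{-s}T$. For every law $\lambda$ with finite second moment,
$$d\,\mathsf D\le C\bigl[\mathrm{KL}(\lambda\|\rho_b)+W_2^2(\lambda,\operatorname{Law}(z_{T,s}))+sd\bigr].$$

*Proof.* Let $H=\mathrm{KL}(\lambda\|\rho_b)$. Draw $y\sim\lambda$, then draw $Y$ from the posterior at $(b,y)$, and let $\nu=\operatorname{Law}(Y)$. The pair $(Y,y)$ has relative entropy $H$ with respect to $(X_0,bX_0+Z)$. The chain rule in the other order gives
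$$H=\mathrm{KL}(\nu\|q)+\mathbb E\,\mathrm{KL}\bigl(\operatorname{Law}(y\mid Y)\,\big\|\,\mathcal N(bY,\mathbf I_d)\bigr).$$
So $\mathrm{KL}(\nu\|q)\le H$, and the Gaussian transport inequality gives $W_2^2(\lambda,\rho_b^\nu)\le2H$.

Now $e^sz_{T,s}=z_T+\sqrt{e^{2s}-1}\,Z$ and $e^s(bY+Z)=TY+e^sZ$. Therefore
$$W_2(\operatorname{Law}(z_T),\rho^\nu_T)\le C\sqrt{sd}+e\,W_2(\operatorname{Law}(z_{T,s}),\lambda)+e\sqrt{2H}.$$
The left side equals $W_2(\widehat\mu_K,\nu_{\underline\sigma})/\underline\sigma$. ∎

### B.3 Proof of Theorem 4

Let $H$ be the relative entropy in (4), before division by $d$. Let $w$ be a positive continuous probability density on $[0,s]$, with distribution function $F$. For $a\in[0,1/2]$, set
$$s_a(\beta)=F^{-1}\Bigl(a+\frac\beta{2T}\Bigr),\qquad\text{so that}\qquad\frac1{4s_a'}=\frac T2\,w(s_a).\tag{15}$$
Further noising decreases relative entropy, and $s_a(T)\le s$. So (14), applied to each $s_a$, bounds $H$.

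Average over $a$ uniformly. At fixed $\beta$, the substitution $u=s_a(\beta)$ has $\mathrm da=w(u)\,\mathrm du$. Hence
$$H\le T\int_0^T\!\!\int_0^{1/2}w(s_a)\,g(\beta,s_a)\,\mathrm da\,\mathrm d\beta\le Td\int_0^sw(u)^2Q(u)\,\mathrm du.\tag{16}$$
The function $Q$ is continuous by dominated convergence. Choose $w$ proportional to $1/(Q+\iota)$ with $\iota>0$. The last integral is then at most $(\int_0^s\mathrm du/(Q+\iota))^{-1}$. Letting $\iota\downarrow0$ proves (4). Lemma 10 with $\lambda=\operatorname{Law}(z_{T,s})$ gives (5). ∎

**Relation to prior work: flows without Lipschitz bounds.** Comparing a flow with its smoothing is the commutator method of DiPerna and Lions (1989), extended to Wiener space by Ambrosio and Figalli (2009). Logarithmic stability from averaged gradients is due to Crippa and De Lellis (2008), and Cont (2026) applies it to learned probability flows. The auxiliary process is in the spirit of Altschuler and Chewi (2023). Working with entropy per coordinate lets us dispense with density bounds and dimensional constants.

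## Appendix C. Universal Response of Accurate Samplers

We prove Theorem 5. Fix $\eta>\mathsf D+h+\varepsilon^2$. It suffices to prove (6) with $\eta$ in place of that sum. Since $Q\le4T$, we may assume $\eta<\theta^4$. In particular $\beta_0<\theta$. Choose $\nu$ such that
$$\mathrm{KL}(\nu\|q)+W_2^2(\operatorname{Law}(z_T),\rho_T^\nu)\le\eta d.$$
As $\nu\ll q$, it is supported in the ball.

### C.1 Final accuracy implies accuracy at all levels

Couple $z_T$ optimally with $z_T^*\sim\rho^\nu_T$, and solve $\dot z^*_\beta=m^\nu_\beta(z^*_\beta)$ backward. By (11) for $\nu$ with $s\equiv0$, we have $z_\beta^*\sim\rho_\beta^\nu$. Put $U_\beta=z_\beta-z^*_\beta$. On $[\beta_j,\beta_{j+1})$, write $\dot U=A+R$, where
$$A=m_{\beta_j}(z_{\beta_j})-m_\beta(z^*_\beta),\qquad R=(\widehat m_{\beta_j}-m_{\beta_j})(z_{\beta_j})+(m_\beta-m_\beta^\nu)(z_\beta^*).$$
Assumption 2(b) and (12) give $\int_{\beta_0}^T\beta\,\mathbb E\|R\|^2\,\mathrm d\beta\le C_T\eta d$.

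By (10), $\langle\beta_jz_{\beta_j}-\beta z_\beta^*,A\rangle\ge-Thd$. Moreover $\|A\|\le2\sqrt d$ and $\mathbb E\|\beta z_\beta-\beta_jz_{\beta_j}\|\le C_Th\sqrt d$. Hence $\beta\,\mathbb E\langle U,A\rangle\ge-C_Thd$, and
$$\frac{\mathrm d}{\mathrm d\beta}\bigl(\beta\,\mathbb E\|U\|^2\bigr)\ge\mathbb E\|U\|^2+2\beta\,\mathbb E\langle U,R\rangle-C_Thd\ge-\beta^2\,\mathbb E\|R\|^2-C_Thd.$$
Integrating from $\beta$ to $T$ gives
$$\beta\,\mathbb E\|U_\beta\|^2\le C_T\eta d,\qquad\beta\in[\beta_0,T].\tag{17}$$

### C.2 Stability of the potential

Put $\phi(b)=\|m_b^\nu\|^2_{\mathbb L_2(\rho_b^\nu)}$ and $\Psi_*(b)=\mathrm{KL}(\rho_b^\nu\|\rho_0)$. The equality in (12), with $q$ replaced by the point mass at $0$, gives $\Psi_*'(b)=b\,\phi(b)$. Also,
$$\Psi_*(b)-\int\psi_b\,\mathrm d\rho_b^\nu=\mathrm{KL}(\rho_b^\nu\|\rho_b)\in[0,\eta d].$$
Probing $z^*_\beta$ with the same noise as $z_\beta$ produces a variable of law $\rho_b^\nu$ within $\|U_\beta\|$ of $z_{\beta,s}$. Since $\psi_b$ is $b\sqrt d$-Lipschitz, (17) shows that
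$$\mathcal E(\beta,s):=\Psi(\beta,s)-\Psi_*(e^{-s}\beta)\quad\text{satisfies}\quad|\mathcal E|\le C_T\sqrt\eta\,d\tag{18}$$
on $[\beta_0,T]\times[0,1]$.

### C.3 The kinetic term

We claim that
$$\int_\theta^T\mathbb E\|V_\beta\|^2\,\mathrm d\beta\le\int_\theta^T\phi(\beta)\,\mathrm d\beta+\frac{C_T\,\eta^{1/4}d}{\theta}.\tag{19}$$

Let $\omega=\eta^{1/4}<\theta$, and take $j<K$ with $\beta_j\ge\theta$. The last bound in (8) gives
$$\partial_b\psi_{\beta_j}\ge\frac{\psi_{\beta_j}-\psi_{\beta_j-\omega}}{\omega}-\frac{\omega d}2.$$
Under $\rho^\nu_{\beta_j}$, the numerator has mean
$$\mathrm{KL}(\rho^\nu_{\beta_j}\|\rho_{\beta_j-\omega})-\mathrm{KL}(\rho^\nu_{\beta_j}\|\rho_{\beta_j})\ge-\eta d.$$
It is also $2\beta_j\sqrt d$-Lipschitz. By (17), its mean under the sampler is at least $-C_T\sqrt\eta\,d$. Thus
$$\mathbb E\,\partial_b\psi_{\beta_j}(z_{\beta_j})\ge-C_T\eta^{1/4}d.$$

Write $V_j=V_{\beta_j}$ and $M_j=m_{\beta_j}(z_{\beta_j})$. We have $\beta_{j+1}z_{\beta_{j+1}}-\beta_jz_{\beta_j}=h_jz_{\beta_j}+h_j\beta_{j+1}V_j$. So (9) and (8) give
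$$\psi_{\beta_{j+1}}(z_{\beta_{j+1}})-\psi_{\beta_j}(z_{\beta_j})\ge h_j\,\partial_b\psi_{\beta_j}(z_{\beta_j})+h_j\beta_j\langle V_j,M_j\rangle-\tfrac32h_j^2d.$$
Taking expectations,
$$h_j\,\mathbb E\langle V_j,M_j\rangle\le\frac{\Psi(\beta_{j+1},0)-\Psi(\beta_j,0)}{\beta_j}+\frac{C_Th_j\eta^{1/4}d}\theta.$$

Sum over these $j$ and split $\Psi=\Psi_*+\mathcal E$. The terms in $\Psi_*$ total at most $\int_\theta^T\phi+Thd/\theta$. Summation by parts bounds the terms in $\mathcal E$ by $2\sup|\mathcal E|/\theta$.

Finally, $\|V_j\|^2\le\langle V_j,M_j\rangle+\sqrt d\,\|V_j-M_j\|$, and the second term contributes at most $\sqrt T\varepsilon d$ by Assumption 2(b). The interval from $\theta$ to the next grid point contributes at most $hd$. This proves (19).

### C.4 The response identity

At fixed $s>0$, we have $\beta\,\partial_\beta z_{\beta,s}=bV_\beta$ away from grid points. At fixed $\beta$, the law of $z_{\beta,s}$ evolves in $s$ under the generator $\Delta-\langle z,\nabla\rangle$. By (8), $(\Delta-\langle z,\nabla\rangle)\psi_b=-b\,\partial_b\psi_b-b^2\|m_b\|^2$. With all functions evaluated at $z_{\beta,s}$, it follows that
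$$\beta\,\partial_\beta\Psi=\mathbb E\bigl[b\,\partial_b\psi_b+b^2\langle m_b,V_\beta\rangle\bigr],\qquad\partial_s\Psi=\mathbb E\bigl[-2b\,\partial_b\psi_b-b^2\|m_b\|^2\bigr].$$
Twice the first identity plus the second gives (7).

Since $b^{-2}(2\beta\partial_\beta+\partial_s)\Psi_*(e^{-s}\beta)=\phi(b)$, we obtain
$$g(\beta,s)=\mathbb E\|V_\beta\|^2-\phi(e^{-s}\beta)-e^{2s}\Bigl(\frac2\beta\,\partial_\beta\mathcal E+\frac1{\beta^2}\,\partial_s\mathcal E\Bigr).$$
Integrate over $\beta\in[\theta,T]$ and average over $s\in[\theta,2\theta]$. Integration by parts, in $\beta$ for the first derivative and in $s$ for the second, bounds the terms in $\mathcal E$ by $C\sup|\mathcal E|/\theta^2$. By (18) and $\eta<\theta^4$, this is at most $C_T\eta^{1/4}d/\theta$. The interval $[0,\theta]$ contributes at most $4\theta d$. With (19),
$$\frac d\theta\int_\theta^{2\theta}Q\le4\theta d+\sup_{s\le2\theta}\int_\theta^T\bigl[\phi(\beta)-\phi(e^{-s}\beta)\bigr]\mathrm d\beta+\frac{C_T\eta^{1/4}d}\theta.$$

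The function $\operatorname{mmse}(b)=\int\|y\|^2\,\mathrm d\nu-\phi(b)$ is nonincreasing. Comparison with the linear estimator $bz/(1+b^2)$ bounds it by $d/(1+b^2)$. The middle integral is therefore at most
$$\int_0^\infty\bigl[\operatorname{mmse}(e^{-s}\beta)-\operatorname{mmse}(\beta)\bigr]\mathrm d\beta=(e^s-1)\int_0^\infty\operatorname{mmse}\le\frac\pi2(e^{2\theta}-1)\,d\le6\theta d.$$
This proves (6). ∎

**Relation to prior work: convergence of energies.** Deducing convergence of velocities from convergence of energies follows the scheme of Sandier and Serfaty (2004). The difference quotient in C.3 is the convexity argument known in statistical mechanics as Griffiths' lemma.

## Appendix D. Global Error Certificate

**Proof of Theorem 6.** Write $\ell=\log(1/\delta)=k\log2$.

*Soundness.* By (2), $\int_{\delta^2}^\delta Q(s)s^{-2}\,\mathrm ds\le2\ell\,\mathsf R_\delta+2$. Cauchy–Schwarz gives
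$$\ell^2\le\int_{\delta^2}^\delta\frac{\mathrm ds}{Q(s)}\int_{\delta^2}^\delta\frac{Q(s)}{s^2}\,\mathrm ds.$$
Apply (5) with $s=\delta$, and use $\delta\le1/\ell$.

*Completeness.* Split $[\delta^2,\delta]$ into $k$ intervals $[\theta,2\theta]$. By (6), each contributes at most $10+C_T\delta^{-4}(\mathsf D+h+\varepsilon^2)^{1/4}$ to $\int Q(s)s^{-2}\,\mathrm ds$. Conclude with (2) and $20/\log2<29$.

*Cost.* Draw $\beta$ uniformly on $[\beta_0,T]$ and $\log s$ uniformly on $[\log\delta^2,\log\delta]$. The variable
$$\frac{T-\beta_0}{sd}\,\|\widehat m_b(z_{\beta,s})-V_\beta\|^2$$
has mean $\mathsf R_\delta$ and lies in $[0,4T/\delta^2]$. Its variance is thus at most $4T\mathsf R_\delta/\delta^2$. Apply Bernstein's inequality to an average of independent copies. ∎

**Proof of Corollary 7.** Completeness gives (1)⇒(2), and (2)⇒(3) is immediate. For each fixed $\delta$, soundness applies for large $n$, which gives (3)⇒(1). The final assertion follows from the two inequalities in (3) of Section 2. ∎

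**Proof of Proposition 8.** Use the curves (15) with $w(s)=1/(\ell s)$ on $[\delta^2,\delta]$. The averaging in (16), applied to the learned response, yields one curve $s(\cdot)$ whose probe process (13) satisfies
$$\int_{\beta_0}^T\frac{\mathbb E\|\widehat m_b(y_\beta)-V_\beta\|^2}{4s'}\,\mathrm d\beta\le\frac{Td\,\mathsf R_\delta}\ell,\qquad\frac1{4s'}\le\frac T{2\ell\delta^2}.$$
Call a time $\beta\ge\beta_0$ *bad* for a path $y$ if $\|(\widehat m_b-m_b)(y_\beta)\|>\delta\sqrt d$. Let $\tau$ be the first time at which the bad times have total length $\delta^2$. Let $\bar y$ equal $y$ until $\tau$ and follow (11) afterwards, with the same Brownian motion.

The integral of $\|(\widehat m_b-m_b)(y_\beta)\|^2$ over $[\beta_0,\tau\wedge T]$ is at most $(T+4)\delta^2d$. The integral of $\|m_b-V\|^2$ over $[0,\beta_0]$ is at most $\delta^2d$. By Girsanov's inequality, the path law of $\bar y$ has relative entropy
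$$H\le C_T\,d\,(1+\mathsf R_\delta)/\ell$$
with respect to that of (11).

Under (11), the expected total length of bad times is at most $Te^{-\kappa d}$. So the event $\{\tau\le T\}$ has probability $p_*\le Te^{-\kappa d}/\delta^2\le e^{-\kappa d/2}$. Let $p$ be its probability for $\bar y$, which is the same as for $y$. Data processing gives $p\log(1/p_*)\le H+\log2$, so $p\le2(H+\log2)/(\kappa d)$.

Subtracting the equations for $y$ and $\bar y$ shows that $\|y_T-\bar y_T\|\le2T\sqrt d\,\mathbf 1_{\{\tau\le T\}}$. Lemma 10 with $\lambda=\operatorname{Law}(\bar y_T)$ and $s=s(T)\le\delta$ gives $\mathsf D\le C(H/d+T^2p+\delta)$. ∎

## Appendix E. Failure Along a Single Direction

We prove Proposition 9. Identify $\mathbb R^d$ with the symmetric $n\times n$ matrices under the Frobenius norm. Let $q$ be the law of $\sqrt n\,aa^\top$, with $a$ uniform on $S^{n-1}$.

The sphere has Ricci curvature $n-2$, so it satisfies $T_2(1/(n-2))$ for the geodesic distance (Otto and Villani, 2000). The map $a\mapsto\sqrt n\,aa^\top$ is $\sqrt{2n}$-Lipschitz. Hence $q$ satisfies $T_2(3)$ for $n\ge6$.

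**The denoiser.** Let $z$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and put $G(z)=\lambda_1-\lambda_2$. In an eigenbasis of $z$, the posterior of $a$ has density proportional to $\exp(\beta\sqrt n\sum_i\lambda_ia_i^2)$. By sign symmetry, $m_\beta(z)$ is diagonal with entries $f_i=\sqrt n\,\mathbb E a_i^2$. Integrating $a_ia_k$ by parts along rotations of the $(i,k)$-plane gives
$$f_i-f_k=2n\beta\,(\lambda_i-\lambda_k)\,\mathbb E[a_i^2a_k^2].\tag{20}$$
So an exact step preserves the order of the eigenvalues and any ties between them.

Suppose $\beta\le1/16$ and $\lambda_1-\lambda_n\le4\sqrt n$. Summing (20) over $k$ with $i=1$ gives $nf_1-\sqrt n\le nf_1/2$, so $\mathbb Ea_1^2\le2/n$. Then (20) gives $f_1-f_2\le G(z)/4$.

**The perturbation.** Let $u$ be a top unit eigenvector of $z$. At grid levels $\beta_j$ with $j<K$, set
$$\widehat m_{\beta_j}(z)=m_{\beta_j}(z)-\min\Bigl\{1,\ \frac{G(z+h_jm_{\beta_j}(z))}{h_j}\Bigr\}\,uu^\top.$$
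At other levels set $\widehat m=m$. The correction vanishes when $G(z)=0$, so this is well defined. The error is at most one, and Assumption 1 holds. Along the sampler, the gaps satisfy
$$G_{j+1}=\bigl(G_j+h_j(f_1-f_2-1)\bigr)_+.$$

For a standard Gaussian symmetric matrix, each of the two largest eigenvalues equals $\sqrt{2n}+O_{\mathbb P}(n^{-1/6})$ (Ramírez et al., 2011). By symmetry the smallest equals $-\sqrt{2n}+O_{\mathbb P}(n^{-1/6})$. So, with probability tending to one, the initial matrix has $G_0\le1/64$ and $\lambda_1-\lambda_n\le3\sqrt n$.

Each step increases $\lambda_1-\lambda_n$ by at most $h_j\sqrt n$. On this event, every step with $\beta_j\le1/16$ therefore satisfies $G_{j+1}\le(G_j-h_j/2)_+$. These steps have total length at least $1/32$. The gap thus reaches zero, and by (20) it stays there.

**The error.** By Weyl's inequalities, $G(X_0+\underline\sigma Z)\ge(1-3\underline\sigma)\sqrt n\ge5\sqrt n/8$ with probability tending to one. By the Hoffman–Wielandt inequality, $G$ is $\sqrt2$-Lipschitz. Hence
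$$e_K\ge(1-o(1))\,\frac{5\sqrt n}{8\sqrt2}\ge\frac{\sqrt n}3$$
for large $n$, uniformly in the schedule. ∎

## Appendix F. Comparison with Prior Analyses

The closest work is Brosse and Dalalyan (2026).

| | Brosse and Dalalyan | This paper |
|---|---|---|
| Data | Finite second moment | Ball of radius $\sqrt d$; $T_2$ to pass from $\mathsf D$ to $e_K$ |
| Learning error | Mean square under the exact laws | At queried points, or a tail bound under the exact laws for soundness |
| Stability quantity | Ratios of Wasserstein distances | Mean-square noise response |
| Access | Requires the exact laws | Forward evaluations of the network |
| Dependence on it | Exponential in $\Lambda_K$ | Linear in $\mathsf R_\delta$ |
| Rate | $1/K$ when $\Lambda_K$ is bounded | Logarithmic |
| Dimension | Local constant of order $d^{3/2}$ | None, per coordinate |
| Converse | Not given | Theorem 5 |

Gao and Jiao (2026) show that the worst-case root-mean-square acceleration of the probability flow has order $d^{5/4}$. Sharpening the acceleration constant therefore cannot give a per-coordinate bound, and our proofs do not use it.

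Lu et al. (2022) control the likelihood gap of a diffusion ODE through a Fisher divergence, which involves derivatives of the learned flow. Daras et al. (2023) use the martingale property of the denoiser as a training objective. Wainwright (2026) certifies schedules for a stochastic sampler from data samples. We are not aware of an earlier computable condition that is both necessary and sufficient for the accuracy of the deterministic sampler uniformly in the dimension.
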